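# A short analysis of data quantization for distributed learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider DaQuSGD, the algorithm of Hanna, Ezzeldin, Fragouli and Diggavi in which distributed nodes send quantized data points in place of gradients. Their main theorem gives $O(1/\sqrt n)$ convergence for smooth convex and non-convex objectives with $O(d\log h)$ bits per iteration, where $d$ is the data dimension and $h$ is the model dimension. We give a short, self-contained proof for the same algorithm and step sizes. One geometric series bounds the message length. Two elementary facts about variance bound the quantization noise, and the same two facts give a single descent inequality from which both rates follow. No convergence theorem for stochastic gradient descent is quoted, and all constants match or improve the original ones.

## I. Introduction

Consider a server that runs stochastic gradient descent (SGD) on samples held by remote nodes with slow uplinks. A gradient has $h$ coordinates, but it is determined by the current model and a sample with only $d\ll h$ coordinates. Hanna, Ezzeldin, Fragouli and Diggavi [1] exploit this in DaQuSGD. A node sends a rounded sample, the server computes the gradient there, and a randomized correction of one coordinate removes the bias. Their main result [1, Theorem 2 and Corollary 2] is that $O(d\log h)$ bits per iteration preserve the convergence rate of unquantized SGD.

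The proof in [1] has four separate ingredients: a combinatorial count of the messages, a worst-case bound on the gradient error, a quoted theorem on stochastic mirror descent [2, Theorem 6.3], and a quoted theorem on non-convex SGD [3]. We ask how little is needed for a complete proof.

Our observation is that the last three ingredients rest on one principle: *a $K$-Lipschitz map multiplies variance by at most $K^2$*. Applied to the map from samples to gradients, it bounds the noise. Applied to the projection onto the model space, it extends the usual descent inequality to constrained updates, so that one inequality serves both halves of the theorem.

This paper contributes the following.

- We prove the main theorem of [1] and its communication bound from first principles. The entire argument is in Appendices A–D.
- We obtain slightly stronger statements. The variance bound and the convex constants are smaller, and neither a bounded model space nor a bounded gradient is needed.

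The sample selection scheme of [1] and its variant without gradient correction are separate results, which we do not revisit.

**Related work:** The algorithm and the plan of reducing its analysis to unbiasedness and bounded variance are due to [1]. We know of no other proof for DaQuSGD. Its correction step uses stochastic rounding, as in QSGD [4]. Our count of the messages uses the classical exponential weighting of Rankin and Chernoff.

Without projection, our descent inequality is the standard one, and summing it for non-convex objectives is the argument of Ghadimi and Lan [3]. Combining it with a distance recursion is also standard for unconstrained convex problems; see, for example, [5] and [1, Appendix F].

With projection, the noise is correlated with the next iterate, and two treatments are common. Write $\eta$ for the step size, $C_w$ for the smoothness constant and $\sigma^2$ for the variance.

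- Young's inequality [2], [6], [7] costs $\eta\sigma^2/(2(1-C_w\eta))$ per step. This diverges at $\eta=1/C_w$, a step size that the non-convex statement allows.
- Comparison with the noiseless step through nonexpansiveness [8], [9] costs $\eta\sigma^2$.

We borrow the use of nonexpansiveness from the second treatment, but apply it to the variance of the next iterate. The cost is $\eta(1+C_w\eta)\sigma^2/2$, which is no larger than either. Condat and Richtárik [10] recently gave a sharp one-step inequality and exact last-iterate bounds for convex proximal SGD. Our aim is a short proof, and we claim no priority for constants in SGD bounds.

**Notations:** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_i$ for the $i$-th unit vector, and $\mathbb N=\{0,1,\dots\}$. The variance of a random vector is $\operatorname{Var}(x)=\mathbb E\|x-\mathbb Ex\|^2$. Every random variable below takes finitely many values.

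## II. Setup

The samples $z^{(1)},\dots,z^{(N)}$ lie in a set $\mathcal Z\subseteq\mathbb R^d$ on which $\|z\|\le B$. Models lie in a convex set $\mathcal W\subseteq\mathbb R^h$, possibly the whole space. Given a loss $\ell$ on $\mathcal W\times\mathcal Z$, put

$$L(w)=\frac1N\sum_{i=1}^N\ell(w,z^{(i)}),\qquad g_z(w)=\nabla_w\ell(w,z),$$

and let $w^*$ minimize $L$ over $\mathcal W$. The algorithm evaluates gradients at quantized samples, so these are also taken to lie in $\mathcal Z$, as is implicit in [1].

**Learning algorithm.** Start from $w^{(0)}\in\mathcal W$. Each iteration draws a fresh uniform sample, forms the gradient estimate $\widehat g$ of Section IV, and sets

$$w^{(j+1)}=\Pi\big(w^{(j)}-\eta\,\widehat g\big).$$

We treat two choices of $\Pi$ together.

- *Plain update:* $\Pi$ is the identity, as written in [1]. For the algorithm to be defined, its iterates must never leave $\mathcal W$, and we assume this. It is automatic when $\mathcal W=\mathbb R^h$.
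- *Projected update:* $\mathcal W$ is closed and $\Pi$ is the Euclidean projection onto it. This is the setting of the convex theorem that [1] quotes.

In both cases $\Pi$ is 1-Lipschitz and

$$\|\Pi y-y\|^2\le\|y-u\|^2-\|\Pi y-u\|^2\qquad\text{for all }u\in\mathcal W. \tag{1}$$

These properties are trivial for the identity. For the projection they are the textbook consequences of $\langle y-\Pi y,\,u-\Pi y\rangle\le0$.

**Assumptions on the loss function.** As in [1], $g_z(w)$ is $C_w$-Lipschitz in $w$ and $C_z$-Lipschitz in $z$, with $B,C_w,C_z>0$. Integrating $\nabla L$ along a segment gives

$$L(x)\le L(w)+\langle\nabla L(w),x-w\rangle+\frac{C_w}2\|x-w\|^2\qquad\text{for }x,w\in\mathcal W. \tag{2}$$

## III. Preliminaries and motivation

### A. Two facts about variance

For a random vector $x$, a fixed vector $c$ and a $K$-Lipschitz map $f$,

$$\mathbb E\|x-c\|^2=\|\mathbb Ex-c\|^2+\operatorname{Var}(x), \tag{3}$$

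$$\operatorname{Var}(f(x))\le K^2\operatorname{Var}(x). \tag{4}$$

Expanding the square gives (3). Inequality (4) follows from $2\operatorname{Var}(x)=\mathbb E\|x-x'\|^2$, where $x'$ is an independent copy of $x$.

### B. One step of stochastic gradient descent

These facts yield the only optimization lemma we need. It does not assume that $L$ is convex, and it is proved in Appendix A.

**Lemma 1.** *Fix $w\in\mathcal W$ and $0<\eta\le1/C_w$. Let $\widehat g$ have mean $p=\nabla L(w)$ and variance at most $\sigma^2$. Put $y=w-\eta\widehat g$ and $x=\Pi y$, and suppose $x\in\mathcal W$. Then*

$$\mathbb EL(x)\le L(w)-\frac\eta2\|p\|^2+\frac{C_w\eta^2\sigma^2}2+\frac1{2\eta}\mathbb E\|x-y\|^2. \tag{5}$$

The last term is the whole effect of the projection. It vanishes for the plain update, which gives the non-convex rate. In general it is a multiple of the expected left side of (1), which gives the convex rate.

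## IV. Analysis of dataset-quantized stochastic gradient descent (DaQuSGD)

We now recall the two components of the algorithm and state their guarantees. Table I compares the two proofs.

**Table I.** Ingredients of the proof of the main theorem.

| Step | Proof in [1] | This paper |
|---|---|---|
| Message length | Stars and bars, a sum of binomials, a Stirling bound | One geometric series |
| Gradient noise | Worst-case comparison with every sample | (3) and (4) |
| Convex rate | Quoted from [2] | Lemma 1 and (1) |
| Non-convex rate | Quoted from [3] | Lemma 1 |

The algorithm has a resolution parameter $m\ge2$. We allow real $m$, so that the choice $m=h\sqrt d$ needs no rounding. Put

$$\delta=\frac B{m-1},\qquad \epsilon=C_z\,\delta\sqrt d .$$

### A. Datapoint quantization [DataQ]

Let $z^+$ and $z^-$ be the positive and negative parts of the sample $z$. Working coordinatewise, the node computes

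$$a=\lfloor z^+/\delta\rfloor,\qquad b=\lfloor z^-/\delta\rfloor,\qquad z_Q=\delta(a-b).$$

It uses $\lceil\log_2|\mathcal S|\rceil$ bits to send the index of $(a,b)$ in

$$\mathcal S=\{v\in\mathbb N^{2d}:\|v\|_1\le(m-1)^2\}.$$

The next statement, proved in Appendix B, implies [1, Theorem 1].

**Theorem 1.** *DataQ satisfies (i) $(a,b)\in\mathcal S$; (ii) $\|z-z_Q\|_\infty\le\delta$ and $\|z_Q\|\le B$; and (iii)*

$$\log_2|\mathcal S|\le\min\Big\{2d\log_2\Big(e\Big(1+\frac{m^2}{2d}\Big)\Big),\ m^2\log_2\Big(e\Big(1+\frac{2d}{m^2}\Big)\Big)\Big\}.$$

### B. Gradient correction [GradCorrQ]

Let $\Delta=g_z(w)-g_{z_Q}(w)$. By Theorem 1(ii), each coordinate satisfies $|\Delta_i|\le C_z\|z-z_Q\|\le\epsilon$. The node picks $i\in\{1,\dots,h\}$ uniformly and draws $\xi\in\{-1,1\}$ with

$$\Pr(\xi=1\mid z,i)=\frac12+\frac{\Delta_i}{2\epsilon}.$$

It sends $(i,\xi)$ using $\lceil\log_2h\rceil+1$ bits. The server forms

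$$\widehat g=g_{z_Q}(w)+h\epsilon\,\xi\,\mathbf e_i .$$

Lemma 2, proved in Appendix C, gives the mean and variance of this estimate. Together with Lemma 1 it yields the main theorem, proved in Appendix D.

**Lemma 2.** *For every $w\in\mathcal W$, we have $\mathbb E\widehat g=\nabla L(w)$ and*

$$\operatorname{Var}(\widehat g)\le\sigma_m^2:=C_z^2B^2+h^2\epsilon^2 .$$

**Theorem 2.** *Run DaQuSGD in the setting of Section II. Let $n\ge1$, $\sigma\ge\sigma_m$ and $\widetilde D,D_0>0$.*

*(1) Suppose that $L$ is convex and $\|w^{(0)}-w^*\|\le\widetilde D$. Use either update, with $\eta=(C_w+1/\gamma)^{-1}$ and $\gamma=\frac{\widetilde D}\sigma\sqrt{\frac2n}$. Then*

$$\mathbb E\,L\Big(\frac1n\sum_{j=1}^nw^{(j)}\Big)-L(w^*)\le\frac34\,\widetilde D\sigma\sqrt{\frac2n}+\frac{C_w\widetilde D^2}{2n}.$$

*(2) Suppose that $L(w^{(0)})-L(w^*)\le D_0$, where $L$ need not be convex. Use the plain update, with $\eta=\min\{1/C_w,\gamma\}$ and $\gamma=\frac1\sigma\sqrt{\frac{2D_0}{nC_w}}$. Then*

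$$\frac1n\sum_{j=0}^n\mathbb E\|\nabla L(w^{(j)})\|^2\le2\sigma\sqrt{\frac{2C_wD_0}n}+\frac{2D_0C_w}n .$$

To recover [1, Theorem 2] with its exact step sizes, take $\sigma$ equal to

$$\widehat\sigma=C_zB\Big(2+(h+1)\frac{\sqrt d}{m-1}\Big)=2C_zB+(h+1)\epsilon\ \ge\ \sigma_m .$$

Part (1) then has the factors $3/4$ and $1/2$ where [1] has $1$. Part (2) has the same right side as in [1], and its left side includes the extra term $j=0$.

**Corollary 1.** *For $m=h\sqrt d\ge2$, we have $\sigma_m\le\sqrt5\,C_zB$ and $\widehat\sigma\le6C_zB$. With either choice of $\sigma$, both rates are therefore $O(1/\sqrt n)$, with no explicit dependence on $d$ or $h$. Every iteration uses at most*

$$3+\log_2h+2d\log_2\big(e(1+h^2/2)\big)\quad\text{bits.}$$

*Proof.* Since $m-1\ge m/2$, we have $h\epsilon\le2C_zB$, which gives the first two bounds. A message has $\lceil\log_2|\mathcal S|\rceil+\lceil\log_2h\rceil+1$ bits, and Theorem 1(iii) applies. ∎

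This implies [1, Corollary 2], where the constant $3$ is replaced by $1+2\log_2(h\sqrt d)\ge3$.

**Remark 1 (Reading the original statement).** Part (2) of the theorem in [1] is derived from [3], which concerns plain SGD on all of $\mathbb R^h$. Our conventions, a convex domain that the iterates do not leave, make this setting explicit and extend it. Part (2) cannot hold for the projected update: the loss $\ell(w,z)=w$ on $[0,1]$ has gradient $1$ everywhere. We also resolve two misprints. We read $\widehat\sigma$ as in [1, Lemma 1], since the theorem omits the parentheses around $m-1$. We take the law of $\xi$ from [1, Algorithm 2], since the display in the accompanying text has the opposite sign.

**Remark 2 (An explicit code).** The iterates do not depend on how $z_Q$ is losslessly encoded, so enumeration of $\mathcal S$ can be avoided. For $m=h\sqrt d$, the vector $k=a-b$ satisfies $\|k\|_1\le\sqrt d\,\|k\|\le hd$. Use a Golomb code [11]: send the sign of each $k_i$, then $|k_i|\bmod h$ in binary, then $\lfloor|k_i|/h\rfloor$ in unary with a stop bit. The quotients sum to at most $d$, so $d(\lceil\log_2h\rceil+3)$ bits describe $z_Q$. This reduces the leading term from $4d\log_2h$ to $d\log_2h$.

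## Appendix A. Proof of Lemma 1

Let $s=\mathbb Ex-w$ be the mean step. Then

$$\begin{aligned}
\mathbb EL(x)-L(w)
&\overset{(i)}\le\langle p,s\rangle+\frac{C_w}2\big(\|s\|^2+\operatorname{Var}(x)\big)\\
&\overset{(ii)}\le\langle p,s\rangle+\frac{\|s\|^2}{2\eta}+\frac{C_w\eta^2\sigma^2}2\\
&=\frac{\|s+\eta p\|^2}{2\eta}-\frac\eta2\|p\|^2+\frac{C_w\eta^2\sigma^2}2,
\end{aligned}$$

where (i) uses (2) and (3), and (ii) uses $C_w\le1/\eta$ and $\operatorname{Var}(\Pi y)\le\operatorname{Var}(y)\le\eta^2\sigma^2$, from (4). Finally, $s+\eta p=\mathbb E[x-y]$, so $\|s+\eta p\|^2\le\mathbb E\|x-y\|^2$ by (3). ∎

## Appendix B. Proof of Theorem 1

The vector $v=(a,b)$ has integer entries, so $\|v\|_1\le\|v\|^2\le\|z\|^2/\delta^2\le(m-1)^2$. This is (i). Each coordinate of $z$ is rounded toward zero to a multiple of $\delta$, which gives (ii).

For (iii), let $t=m^2/(m^2+2d)$. Every $v\in\mathcal S$ has $t^{\|v\|_1-m^2}\ge1$, so

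$$|\mathcal S|\le t^{-m^2}\sum_{v\in\mathbb N^{2d}}t^{\|v\|_1}=t^{-m^2}(1-t)^{-2d}=\Big(1+\frac{2d}{m^2}\Big)^{m^2}\Big(1+\frac{m^2}{2d}\Big)^{2d}.$$

Bounding the first factor by $e^{2d}$ gives one estimate, and bounding the second by $e^{m^2}$ gives the other. ∎

## Appendix C. Proof of Lemma 2

Condition on $z$. Since $\mathbb E[\xi\mid z,i]=\Delta_i/\epsilon$, the correction $h\epsilon\xi\mathbf e_i$ has mean $\frac1h\sum_ih\Delta_i\mathbf e_i=\Delta$. Its norm is always $h\epsilon$. Hence $\widehat g$ has conditional mean $g_z(w)$ and conditional variance at most $h^2\epsilon^2$.

Averaging over $z$ gives $\mathbb E\widehat g=\nabla L(w)$ and

$$\operatorname{Var}(\widehat g)\overset{(i)}\le\operatorname{Var}(g_z(w))+h^2\epsilon^2\overset{(ii)}\le C_z^2B^2+h^2\epsilon^2,$$

where (i) applies (3) conditionally on $z$ with $c=\nabla L(w)$, and (ii) uses (4) and $\operatorname{Var}(z)\le\mathbb E\|z\|^2\le B^2$. ∎

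## Appendix D. Proof of Theorem 2

Both step sizes are at most $1/C_w$. By Lemma 2, we may apply Lemma 1 to each iteration, conditionally on the past, with $w=w^{(j)}$ and $x=w^{(j+1)}$.

**Part (1).** By (1) and (3),

$$\mathbb E\|x-y\|^2\le\|w-w^*-\eta p\|^2+\eta^2\sigma^2-\mathbb E\|x-w^*\|^2 .$$

Insert this in (5) and expand the square. The terms in $\|p\|^2$ cancel, leaving

$$\mathbb EL(x)\le L(w)+\langle p,w^*-w\rangle+\frac{\|w-w^*\|^2-\mathbb E\|x-w^*\|^2}{2\eta}+\frac{\eta(1+C_w\eta)\sigma^2}2 .$$

By convexity, the first two terms sum to at most $L(w^*)$. Since $\eta\le\gamma$, we also have $\eta(1+C_w\eta)\le\eta(1+C_w\gamma)=\gamma$. Take full expectations and average over $j=0,\dots,n-1$. The distances telescope, and Jensen's inequality gives

$$\mathbb E\,L\Big(\frac1n\sum_{j=1}^nw^{(j)}\Big)-L(w^*)\le\frac{\widetilde D^2}{2n\eta}+\frac{\gamma\sigma^2}2=\frac{C_w\widetilde D^2}{2n}+\Big(\frac14+\frac12\Big)\widetilde D\sigma\sqrt{\frac2n}.$$

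**Part (2).** Here $x=y$, so the last term of (5) vanishes. For the analysis only, follow the $n$ iterations by one noiseless step to $w'=w^{(n)}-\eta\nabla L(w^{(n)})$. This point is the conditional mean of the next iterate, so it lies in $\mathcal W$. Lemma 1 applies to this step with zero variance.

Summing (5) over all $n+1$ steps and using $L(w')\ge L(w^*)$ gives

$$\frac\eta2\sum_{j=0}^n\mathbb E\|\nabla L(w^{(j)})\|^2\le D_0+\frac{nC_w\eta^2\sigma^2}2 .$$

Divide by $n\eta/2$, and use $1/\eta\le C_w+1/\gamma$ and $\eta\le\gamma$:

$$\frac1n\sum_{j=0}^n\mathbb E\|\nabla L(w^{(j)})\|^2\le\frac{2D_0C_w}n+\frac{2D_0}{n\gamma}+C_w\gamma\sigma^2 .$$

Each of the last two terms equals $\sigma\sqrt{2C_wD_0/n}$. ∎
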